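# Cut-Free Tableau Decision Procedures for Converse-PDL with a Class of Non-Regular Inclusion Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Nguyen's cut-free ExpTime tableau theorem for Converse-PDL from regular inclusion axioms to a strictly larger class, which we call *separated*. These axioms are specified by finite automata that may call lossy one-turn pushdown automata, subject to restrictions on how these push and pop. Given such a specification, our cut-free procedure runs in exponential time if each stack has one symbol, and in triply exponential time in general. Both bounds are optimal. Even with one stack symbol the finite model property can fail. For two families of linear inclusion axioms we show that every system is either covered by the procedure or has an undecidable logic.

## 1 Introduction

We study satisfiability in propositional dynamic logic with converse (CPDL) extended with inclusion axioms $\rho_1\circ\dots\circ\rho_k\subseteq\sigma$. Such an axiom is read as a grammar rule $\sigma\to\rho_1\dots\rho_k$. Arbitrary sets of rules lead to undecidability [1]. When the words derivable from each letter form a regular language, one obtains the logic CPDL$_{reg}$. Dunin-Kęplicz, Nguyen and Szałas [7] gave an ExpTime tableau procedure for it, and Nguyen [18] gave a cut-free one. Both take finite automata for the languages as input.

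Other positive results, such as those of Demri and de Nivelle [6] and Kazakov [15], also rest on regularity. Rogozin and Shapirovsky [21] decide extensions of CPDL by filtration, so their logics have the finite model property. Without converse, PDL remains decidable with visibly pushdown programs [17]. With converse, Göller [10] showed that the single program $\{r^ns(r^-)^n\mid n\ge0\}$ causes undecidability. Bednarczyk [2] obtained similar negative results for other description logic features.

Regularity excludes some simple policies. Let $b$, $\sigma$ and $c$ mean "supervises", "may read" and "cites". The system
$$S_1=\{\sigma\to b\sigma,\ \ \sigma\to b\sigma c\}$$
says that a supervisor may read whatever a supervisee may read, and whatever is cited there. From $\sigma$ it derives $\{b^n\sigma c^k\mid k\le n\}$. Its logic lacks the finite model property and is not the restriction of any CPDL$_{reg}$ logic (Proposition 2.4).

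We define *separated* systems, which include $S_1$ and all regular systems, and prove the following.

- CPDL with a separated system, given with its specification, has a cut-free tableau decision procedure. It takes exponential time for *unary* specifications and triply exponential time in general (Theorem 5.1). Regular systems have unary specifications, so this contains the main theorem of [18].
- One fixed separated system has a 3ExpTime-complete logic (Theorem 5.2).
- Consider rules $\sigma\to u\sigma v$, where $u$ and $v$ range over two disjoint alphabets of other atomic programs. We determine exactly when the logic is decidable, provided that all $u,v$ have length at most one, or that both alphabets are singletons (Theorem 6.1).

The calculus replaces each stack by a finite approximation, which may accept too much on some paths and too little on others. The main work is to prove that this does not affect satisfiability. One direction shortens the paths on which the stack grows. The other lengthens the paths on which it shrinks, by adapting Bojańczyk's limitedness game [4].

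Several other ingredients are also borrowed. Automaton-modal operators are used as in [18], and caching and elimination go back to Pratt [20]. Converse is handled on demand, following Goré and Widmann [11]. Eventualities are followed by a focus, as by Lange and Stirling [16].

Section 2 defines the logics and Section 3 the calculus. Section 4 proves soundness and completeness. Section 5 gives the decision procedure and its complexity, Section 6 classifies the linear systems, and Section 7 concludes.

## 2 Preliminaries

Let $\Sigma$ consist of finitely many atomic programs and their converses, with $(\rho^-)^-=\rho$. For a word, put $(\rho_1\dots\rho_k)^-=\rho_k^-\dots\rho_1^-$. Formulas and programs are in normal form:
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi,\qquad \alpha::=\rho\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?$$
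They have the usual Kripke semantics [12]. We write $\overline\varphi$ for the normal form of $\neg\varphi$.

A *system* $S$ is a finite set of rules $\sigma\to w$, with $\sigma\in\Sigma$ and $w\in\Sigma^*$, that contains $\sigma^-\to w^-$ together with $\sigma\to w$. We omit the converse rules when listing a system. Let $L_S(\sigma)$ be the set of words derivable from $\sigma$, including $\sigma$ itself.

An *$S$-model* is a Kripke model $M$ with $w^M\subseteq\sigma^M$ for every rule. Every model $M$ has an *$S$-closure*, the $S$-model that interprets $\sigma$ as $\bigcup_{w\in L_S(\sigma)}w^M$. For finite sets $X,\Gamma$ of formulas, $X$ is *$S$-satisfiable w.r.t. $\Gamma$* if some $S$-model satisfies $\Gamma$ everywhere and $X$ somewhere.

We write $z\sqsubseteq u$ if $z$ is a subword of $u$, that is, a subsequence. We write $z\sqsubseteq_K u$ if every subword of $z$ of length at most $K$ is a subword of $u$.

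**Definition 2.1.** A *block* $\beta$ has a set $B_\beta\subseteq\Sigma$, a finite nonempty set $\Delta$ of *tokens*, disjoint finite sets $Q^+$ and $Q^-$ of *push states* and *pop states*, an initial state in $Q^+$, and final states in $Q^-$. It has three kinds of transitions, where $e\in\Delta\cup\{\varepsilon\}$:

- *pushes* $(q,b,e,q')$ with $q,q'\in Q^+$ and $b\in B_\beta$;
- *switches* $(q,q')\in Q^+\times Q^-$, which read nothing;
- *pops* $(q,\rho,e,q')$ with $q,q'\in Q^-$ and $\rho\in\Sigma$.

For each $b\in B_\beta$, exactly one push reading $b$ leaves each push state, and these pushes permute $Q^+$.

A *run* leads from the initial state to a final state. Its *supply* is the word of tokens pushed. Its *demand* is the word of tokens popped, in reverse order. The run is *successful* if its demand is a subword of its supply. Let $L(\beta)$ be the set of words read by successful runs, and put $L(\beta^-)=L(\beta)^-$.

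**Definition 2.2.** A finite family of blocks is *separated* if the following hold.

- **(S1)** $B_\beta\cap B_\beta^-=\emptyset$ for every block. Any two sets of the form $B_\beta$ or $B_\beta^-$ are equal or disjoint. We call these sets *classes*.
- **(S2)** No pop reads a letter that belongs to a class.
- **(S3)** No state is entered by a pop reading $\rho$ and left by a pop reading $\rho^-$.

A *specification* of $S$ consists of such a family and finite automata $E_\sigma$, for $\sigma\in\Sigma$, over $\Sigma$ and the *block symbols* $\beta,\beta^-$. Substituting $L(\chi)$ for every block symbol $\chi$ in the language of $E_\sigma$ must give $L_S(\sigma)$. A system is *separated* if it has a specification. A specification is *unary* if every block has one token.

The automata $E_\sigma$ are unrestricted: they may read letters from classes and may iterate blocks. Specifications without blocks describe exactly the regular systems. As in [18], the specification is part of the input and is assumed to be correct.

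**Example 2.3.** Let $B$ and $C$ be disjoint sets of atomic programs, neither containing the atomic program $\sigma$. Let $S$ consist of $\sigma\to b\sigma$ for *all* $b\in B$, together with any rules $\sigma\to b\sigma c$ and $\sigma\to\sigma c$, where $b\in B$ and $c\in C$.

Take a block with one push state, which pushes the token $b$ on reading $b$. After the switch it reads $\sigma$ and enters a final state. That state has a loop reading $c$ and popping $b$ for each rule $\sigma\to b\sigma c$, and a loop reading $c$ and popping nothing for each rule $\sigma\to\sigma c$. This block accepts $L_S(\sigma)$, since unused tokens correspond to applications of $\sigma\to b\sigma$. Thus $S$ is separated. For $S_1$ the specification is unary.

**Proposition 2.4.** *Some formula is $S_1$-satisfiable but has no finite $S_1$-model. No regular system, even over a larger alphabet, has the same satisfiable formulas over $b,c,\sigma$ as $S_1$.*

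*Proof.* Take $[\sigma]p\wedge[b^*](\langle b\rangle\top\wedge\langle\sigma;c^*\rangle\neg p)$. For a model, take a $b$-path $x_0,x_1,\dots$ and attach to $x_n$ a fresh path reading $\sigma c^{n+1}$. Make $p$ false exactly at the ends of these paths. The formula holds at $x_0$ in the $S_1$-closure.

Suppose it holds at $x$ in an $S_1$-model with $n$ states. Then a path reading $b^n\sigma c^k$ with $k<n$ leads from $x$ to $\neg p$, contradicting $[\sigma]p$.

A system with the same satisfiable formulas makes $\langle b;\sigma\rangle p\wedge[\sigma]\neg p$ and $\langle b;\sigma;c\rangle p\wedge[\sigma]\neg p$ unsatisfiable. All its models are therefore $S_1$-models. It cannot be regular, because the completeness proof of [18] yields finite models for regular systems. ∎

## 3 A Tableau Calculus for Separated Systems

Fix a system $S$ with a specification, and finite sets $X,\Gamma$ of formulas.

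For a program $\alpha$, let $A_\alpha$ be a polynomial-size $\varepsilon$-free automaton, with one initial state $q_0$, for $\alpha$ read as a regular expression over letters and tests. Obtain $\hat A_\alpha$ by replacing each $\sigma$-transition with a copy of $E_\sigma$, attached by $\varepsilon$-moves. In auxiliary formulas $[A,q]\varphi$ and $\langle A,q\rangle\varphi$, the pair $(A,q)$ is the program accepted by $A$ from $q$. Formulas $\langle A,q\rangle\varphi$ are called *tasks*.

The set $\mathit{Cl}$ contains all subformulas of $X\cup\Gamma$, including those in tests, and their negations. With $[\alpha]\varphi$ it contains all $[\hat A_\alpha,q]\varphi$, and with $\langle\alpha\rangle\varphi$ all $\langle A_\alpha,q\rangle\varphi$. Its size is polynomial.

An *obligation* is a triple $(\theta,\chi,\theta')$, where $\theta=[\hat A_\alpha,q]\varphi$ and $\theta'=[\hat A_\alpha,q']\varphi$ are in $\mathit{Cl}$, and $(q,\chi,q')$ is a transition on a block symbol. Let $m$ be the total number of push states of all blocks, and put
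$$N=2|\Sigma|(|\mathit{Cl}|+1)2^{|\mathit{Cl}|},\qquad K=2(N\cdot m!+1)^2 .$$

### 3.1 Approximating blocks

The *approximant* $D_\beta$ is a finite automaton over *oriented letters* $\rho{\downarrow}$ and $\rho{\uparrow}$, which stand for steps down and up a tree. It simulates $\beta$, with switches as $\varepsilon$-moves, and keeps finite information about the tokens.

Its states are divided into *head* and *tail* states. **From tail states only downward letters may be read.** Some transitions between tail states cost 1, and all other transitions cost 0.

*Blocks with one token.* A state is a pair $(q,v)$ with $v\in\{0<1<\dots<2K<\omega<\infty\}$, and initially $v=0$. It is final if $q$ is final. It is a tail state if $q\in Q^-$ and $v=\omega$. Simulated transitions change $v$ only as follows.

- Pushing the token increments $v$ if $v<2K$. It changes $2K$ to $\omega$ on a downward letter, and to $\infty$ on an upward letter.
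- Popping the token is impossible at $0$ and decrements a positive number. It preserves $\infty$, and it preserves $\omega$ at cost 1.

There is also an $\varepsilon$-move from $(q,v)$ to $(q,v')$ whenever both are head states and $v'<v$.

*Blocks with several tokens.* The *profile* of a word is the set of its subwords of length at most $K$. Equality of profiles is a congruence, known as Simon's congruence. A state is a tuple $(q,U_1,U_2,Z_1,Z_2)$ with four profiles, initially all $\{\varepsilon\}$.

- A push appends its token to $U_1$ on an upward letter, and to $U_2$ on a downward letter.
- A pop prepends its token to $Z_1$. As long as $Z_1=\{\varepsilon\}$, it may prepend it to $Z_2$ instead.

The state is final if $q$ is final, $Z_1\subseteq U_1$ and $Z_2\subseteq U_2$. It is a tail state if $q\in Q^-$ and $U_2\ne\{\varepsilon\}$. In a tail state, prepending a token to $Z_2$ costs 1.

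In both cases the tail is entered only by a switch, is never left, and contains no $\varepsilon$-moves.

Call a set of head states *closed* if it is closed under $\varepsilon$-moves between head states. There are at most $w_\beta$ closed sets, where $w_\beta=(2K+4)^{|Q^+|+|Q^-|}$ for one token and $w_\beta=2^{|D_\beta|}$ otherwise. Here $|D_\beta|$ is the number of states.

Give every obligation its own copy of the approximant of its block. Let $n$ be the total number of tail states in these copies, and $W$ the product of their numbers $w_\beta$. Put
$$T=2K+2nNW\,2^n(2n+2)^{4n+4}.$$

The automaton $D_\beta^T$ extends each tail state with an allowance in $\{0,\dots,T\}$. The allowance is $T$ on entering the tail, decreases by each cost, and may be lowered by $\varepsilon$-moves. Thus $D_\beta^T$ accepts the words that $D_\beta$ accepts at cost at most $T$.

To obtain $D^T_{\beta^-}$ from $D^T_\beta$, reverse all transitions, exchange initial and final states, and exchange each $\rho{\downarrow}$ with $\rho^-{\uparrow}$.

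### 3.2 Rules

The *static rules* add formulas to a set and keep their premises. A bar separates alternatives. Here $A$ is any automaton $\hat A_\alpha$ or $D_\chi^T$.

| Premise | Condition | Added formulas |
|---|---|---|
| $\varphi\wedge\psi$ | | $\varphi,\ \psi$ |
| $\varphi\vee\psi$ | | $\varphi\ \mid\ \psi$ |
| $[\alpha]\varphi$ | | $[\hat A_\alpha,q_0]\varphi$ |
| $\langle\alpha\rangle\varphi$ | | $\langle A_\alpha,q_0\rangle\varphi$ |
| $[A,q]\varphi$ | $q$ is final | $\varphi$ |
| $[A,q]\varphi$ | transition $(q,\varepsilon,q')$ | $[A,q']\varphi$ |
| $[A,q]\varphi$ | transition $(q,\psi?,q')$ | $\overline\psi\ \mid\ [A,q']\varphi$ |
| $\theta$ | obligation $(\theta,\chi,\theta')$ | $[D^T_\chi,s]\theta'$ for all initial $s$ |

A rule is applicable when none of its alternatives is already contained in the set. A set is *saturated* if it includes $\Gamma$, contains neither $\bot$ nor a pair $p,\neg p$, and has no applicable rule. Let $\mathrm{Sat}(Y)$ consist of the saturated sets derivable from $Y\cup\Gamma$. By choosing alternatives inside $Z$ we get:

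$$\text{if } Y\subseteq Z \text{ and } Z \text{ is saturated, then some member of } \mathrm{Sat}(Y) \text{ is included in } Z. \tag{1}$$

Let $\mathrm{down}_\rho(Y)$ consist of all $[A,q']\varphi$ such that $[A,q]\varphi\in Y$ and $A$ moves from $q$ to $q'$ on $\rho$ or $\rho{\downarrow}$. Define $\mathrm{up}_\rho(Y)$ likewise, with $\rho^-$ or $\rho^-{\uparrow}$. Write $Y\xrightarrow{\rho}Z$ if $\mathrm{down}_\rho(Y)\subseteq Z$ and $\mathrm{up}_\rho(Z)\subseteq Y$.

The *tableau* has these edges on the least set $V\supseteq\mathrm{Sat}(X)$ closed under the following rules, for every $Y\in V$ and every task $\langle A,q\rangle\varphi\in Y$.

- **(fin)** If $q$ is final, add $\mathrm{Sat}(Y\cup\{\varphi\})$.
- **(test)** For a transition $(q,\psi?,q')$, add $\mathrm{Sat}(Y\cup\{\psi,\langle A,q'\rangle\varphi\})$.
- **(trans)** For a transition $(q,\rho,q')$, add $\mathrm{Sat}(\mathrm{down}_\rho(Y)\cup\{\langle A,q'\rangle\varphi\})$.
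- **(conv)** For such a transition and any $Z\in V$ including $\mathrm{down}_\rho(Y)\cup\{\langle A,q'\rangle\varphi\}$, add $\mathrm{Sat}(Y\cup\mathrm{up}_\rho(Z))$.

Members of $V$ are called *states*, and each is stored once. The calculus is cut-free: apart from $X$ and $\Gamma$, formulas arise only by decomposing formulas already present.

Consider any graph whose nodes $x$ carry sets $H(x)$ of formulas and whose edges carry letters. Inductively, a task $\langle A,q\rangle\varphi\in H(x)$ is *realized at $x$* if one of the following holds:

- $q$ is final and $\varphi\in H(x)$;
- for some transition $(q,\psi?,q')$, we have $\psi\in H(x)$, and $\langle A,q'\rangle\varphi\in H(x)$ is realized at $x$;
- for some transition $(q,\rho,q')$ and some $\rho$-edge from $x$ to $y$, the task $\langle A,q'\rangle\varphi\in H(y)$ is realized at $y$.

A *consistent marking* is an induced subgraph of the tableau in which some state includes $X$ and every task of every state is realized.

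**Theorem 3.1 (Soundness and Completeness).** *Let $S$ be a separated system with a specification. Then $X$ is $S$-satisfiable w.r.t. $\Gamma$ iff the tableau has a consistent marking.*

## 4 Proofs of Soundness and Completeness

### 4.1 Model graphs and model trees

A *Hintikka set* is a subset of $\mathit{Cl}$ that is saturated except possibly for the last static rule. A *model graph* is a graph labelled by Hintikka sets such that $H(x)\xrightarrow{\rho}H(y)$ for each $\rho$-edge from $x$ to $y$, some label includes $X$, and every task is realized.

We next describe tree-shaped model graphs by local conditions and a Büchi condition. For a task $e\in H$, consider the tasks $\langle A,q\rangle\varphi$ reachable from $e$ by zero or more test transitions, with all tests and tasks on the way in $H$.

- The task $e$ is *finished* in $H$ if one of these has $q$ final and $\varphi\in H$.
- A task $\langle A,q'\rangle\varphi$ is a *$\rho$-continuation* of $e$ in $H$ if one of these has a transition $(q,\rho,q')$.

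A *colour* is a tuple $(\rho,H,e,i)$. Here $\rho\in\Sigma$, $H$ is a Hintikka set, the *focus* $e$ is a task in $H$ or is absent, and $i\in\{0,1\}$. There are at most $N$ colours. A colour is *initial* if $X\subseteq H$, and *accepting* if $i=1$. A set $\mathcal C$ of colours is *admissible* for $(\rho,H,e,i)$ if:

- $H\xrightarrow{\rho'}H'$ for all $(\rho',H',e',i')\in\mathcal C$;
- for each unfinished task of $H$, there is $(\rho',H',e',i')\in\mathcal C$ such that $e'$ is a $\rho'$-continuation of it, with $i'=0$ if that task is the focus $e$.

A *model tree* is a coloured rooted tree with three properties. The root colour is initial. At each node, the children's colours form an admissible set. Every infinite branch contains infinitely many accepting colours.

The first component $\lambda(x)$ of the colour of $x$ labels the edge from its parent to $x$.

**Lemma 4.1.** *Every model tree is a model graph. For every model graph there is a model tree with a map into that graph that preserves the labels $H$ and the labelled edges.*

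*Proof.* In a model tree, an unfinished task is continued by the focus of a child. From then on it is continued by foci of non-accepting children until it is finished. The condition on branches makes this process finite.

Conversely, let the rank of a task at a graph node be the least number of edges in a realization. Unravel the graph from a node whose label includes $X$. For each unfinished task, create an accepting child along the first edge of a shortest realization, with the corresponding continuation as focus. For an unfinished focus, also create a non-accepting child of this kind. The rank of the focus decreases on passing to a non-accepting child, so the condition on branches holds. ∎

A *walk* in a tree reads $\lambda(x)$ when it steps down to $x$, and $\lambda(x)^-$ when it steps up from $x$. Approximants read these letters with their orientations.

By (S1)–(S3), a block never reads $\rho^-$ directly after $\rho$. Hence **after a downward step, all steps of a run are downward**. In particular, the supply of a run factors as $u_\uparrow u_\downarrow$, according to the direction of the pushes.

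For an obligation $(\theta,\beta,\theta')$, call $x$ a *source* if $\theta\in H(x)$, and a *target* if $\theta'\notin H(x)$. For $(\theta,\beta^-,\theta')$, exchange the two notions. A model tree is

- *safe* if, for every obligation, no walk from a source to a target reads a word of $L(\beta)$;
- *$T$-safe* if, for every obligation, no such walk is accepted by $D^T_\beta$.

Equivalently, for each obligation $(\theta,\chi,\theta')$, every walk from $\theta$ that is in $L(\chi)$, respectively is accepted by $D_\chi^T$, ends in $\theta'$.

**Lemma 4.2.** *$X$ is $S$-satisfiable w.r.t. $\Gamma$ iff there is a safe model tree.*

*Proof.* Given an $S$-model, label each state by the formulas of $\mathit{Cl}$ true there, interpreting block symbols by their languages. Since $\alpha$ and $\hat A_\alpha$ denote the same relation in an $S$-model, this is a model graph. Apply Lemma 4.1. Walks in the tree map to paths with the same words, so the tree is safe.

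Conversely, view a safe tree as a Kripke model, with $p$ true at $x$ iff $p\in H(x)$. Let $M$ be its $S$-closure. We show that each non-auxiliary formula in $H(x)$ holds at $x$ in $M$. We use induction on size, counting tests but not negation signs. The Boolean cases are immediate, and diamonds follow from realization.

Let $[\alpha]\varphi\in H(x)$ and $(x,y)\in\alpha^M$. Then an accepting path of $\hat A_\alpha$ is matched by a walk from $x$ to $y$. Its tests hold in $M$, and its block symbols are matched by subwalks in their languages.

The formulas $[\hat A_\alpha,q]\varphi$ propagate along this path. For letters and $\varepsilon$-moves this follows from the local conditions, and for blocks from safety. For a true test $\psi?$, the induction hypothesis excludes $\overline\psi$ from the label, so the other alternative is present. Hence $\varphi\in H(y)$, and $\varphi$ holds at $y$. ∎

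**Lemma 4.3.** *Consider a walk in a tree.*

*(a) If $\beta$ has a successful run on it that switches at $y$, then $D_\beta$ accepts it at cost at most $2K+\mathrm{depth}(y)$, entering the tail at $y$ or not at all.*

*(b) If $D_\beta^T$ accepts it, then $\beta$ has a run on it whose demand factors as $z_1z_2$, with $z_1\sqsubseteq_Ku_\uparrow$, $z_2\sqsubseteq_Ku_\downarrow$ and $|z_2|\le T$.*

*Proof.* Suppose there are several tokens. Part (b) is the definition of $D_\beta$. For (a), split the demand into $z_1\sqsubseteq u_\uparrow$ and $z_2\sqsubseteq u_\downarrow$. The tail is entered only after a downward push, and then all pops are downward. The cost is $|z_2|\le\mathrm{depth}(y)$.

Suppose there is one token. For (a), simulate the run without lowering $v$. A numerical value at the switch equals the length of the supply, and $\infty$ permits any demand. If the value is $\omega$, some push was downward and $|u_\uparrow|\le2K$. So all pops are downward, and the cost is at most $2K+\mathrm{depth}(y)$.

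For (b), note that a numerical value never exceeds the number of tokens pushed. The value $\omega$ requires more than $2K$ pushed tokens, and $\infty$ requires more than $2K$ tokens pushed upward. Consider the value at the switch.

- If it is a number, the demand has length at most $2K\le T$ and is a subword of the supply.
- If it is $\infty$, let $z_1$ be the whole demand.
- If it is $\omega$, the demand has length at most $T$. One of $u_\uparrow,u_\downarrow$ is longer than $K$, and we assign the whole demand to it. ∎

### 4.2 Soundness

We need a standard fact about subwords. An *atom* is a set $\{e,\varepsilon\}$ with $e\in\Delta\cup\{\varepsilon\}$, or a set $\Theta^*$ with $\Theta\subseteq\Delta$.

**Lemma 4.4.** *If $J$ is a product of $k$ atoms, $u\in J$ and $z\sqsubseteq_{k+1}u$, then $z\in J$.*

*Proof.* Products of atoms are closed under subwords. It therefore suffices to show that every $z\notin J$ has a subword outside $J$ of length at most $k+1$. This is clear for $k=0$.

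Let $J=IJ'$ with $I$ an atom, and write $z=z'z''$ with $z'$ the longest prefix in $I$. Then $z''\notin J'$, so by induction it has a subword $y\notin J'$ with $|y|\le k$. If $I=\{e,\varepsilon\}$ and $z'=e\neq\varepsilon$, take $ey$. Otherwise the first letter of $z''$ is not in $I$. Take $y$ if it starts with that letter, and prepend that letter if it does not. ∎

**Lemma 4.5 (Shortening).** *If there is a safe model tree, there is a $T$-safe one.*

*Proof.* Let $t$ be safe.

*Step 1: signatures.* For $\rho\in\Sigma$, define a permutation $\pi_\rho$ of all $m$ push states. On the states of $\beta$ it is the permutation of $\rho$ if $\rho\in B_\beta$, the inverse of the permutation of $\rho^-$ if $\rho^-\in B_\beta$, and the identity otherwise. Let $\pi(x)$ be the composition of these permutations along the path from the root to $x$. Pushes on a walk from $x$ to $y$ then take $q$ to $\pi(y)\pi(x)^{-1}(q)$.

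The *signature* of $x$ is its colour together with $\pi(x)$. There are at most $N'=N\cdot m!$ signatures.

Let $x$ be a non-root node with $\lambda(x)$ in a class. A descendant $y$ of $x$, possibly $x$ itself, is a *substitute* for $x$ if:

- $y$ has the signature of $x$;
- all edges between $x$ and $y$ have letters in the class of $\lambda(x)$;
- $x$ is accepting, or no node on the path from $x$ to $y$ is accepting.

This relation is reflexive and transitive.

Let $q$ be a push state of a block for which the class of $\lambda(x)$ is $B_\beta$ or $B_\beta^-$. Pushes can traverse the path between $x$ and a substitute $y$, downward in the first case and upward in the second. Starting in $q$, they end in $q$. Let $g_q(x,y)$ be the word they push.

*Step 2: the new tree.* Fix an obligation, a node $x$ and a push state $q$ of its block. Consider all sequences of pushes in $t$ that start at a source in the initial state and end at $x$ in $q$. Let $U(x,q)$ be the set of subwords of the words they push.

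By Higman's lemma [13], the complement of $U(x,q)$ has finitely many minimal words. Choose $T_x\ge T$ that bounds their lengths, for all obligations and all $q$. Then:

$$\text{a word is in } U(x,q) \text{ whenever all its subwords of length at most } T_x \text{ are.} \tag{2}$$

Choose a substitute $y=f(x)$ that maximizes the sum, over $q$, of the number of distinct subwords of $g_q(x,y)$ of length at most $T_x$. The sum is bounded, so a maximum exists. If $\lambda(x)$ is in no class, put $f(x)=x$.

For every substitute $y$ of $f(x)$ we have:

$$\text{every word of length at most } T_x \text{ over the tokens of } g_q(f(x),y) \text{ is a subword of } g_q(x,f(x)). \tag{3}$$

To see this, put $h=g_q(x,f(x))$ and $\ell=g_q(f(x),y)$. By maximality, $h$ has the same subwords of length at most $T_x$ as $h\ell$ in the downward case, or as $\ell h$ in the upward case. This equivalence is a congruence, so we may replace $\ell$ by $\ell^{T_x}$. This gives (3).

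Define $t'$ from the root of $t$: the children of a node are the nodes $f(x)$, for its children $x$ in $t$. Admissibility is preserved because $f$ preserves colours. An infinite branch of $t'$ lies on a branch of $t$, which below the root is divided into segments from $x$ to $f(x)$. If such a segment contains an accepting node, then $f(x)$ is accepting. So $t'$ is a model tree.

Every run in $t'$ *lifts* to $t$. A push across the edge into $f(x)$ lifts to the same push across the edge into $x$, together with pushes between $x$ and $f(x)$ that restore the state. By (S2), pops use only edges of $t$.

*Step 3: factoring a sequence of pushes.* Let $y_0,\dots,y_r$, with $r\geq1$, be a descending path of $t'$ that is traversed by pushes, all downward or all upward. The path from $y_0$ to $y_r$ in $t$ has all its letters in one class.

Put $j_0=0$. As long as $j_{a-1}<r$, put $i_a=j_{a-1}+1$, and let $j_a\le r$ be largest such that $y_{j_a}$ is a substitute for $y_{i_a}$. Call $y_{i_1},\dots,y_{i_s}$ the *leaders*. No leader is a substitute for an earlier one.

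Accepting leaders therefore have distinct signatures. Along consecutive non-accepting leaders, the path in $t$ contains no accepting node, by the third condition on substitutes. So these also have distinct signatures. Hence $s\le N'+(N'+1)N'$, which gives $2s+1\le K$.

Write $y_{i_a}=f(x_a)$, where $x_a$ is a child of $y_{j_{a-1}}$ in $t$. We use the following notation.

- $q_a$ is the state at $y_{i_a}$, which is also the state at $y_{j_a}$.
- $e_a$ is pushed on the edge between $y_{j_{a-1}}$ and $y_{i_a}$.
- $\ell_a$ is pushed in $t'$ between $y_{i_a}$ and $y_{j_a}$, and $\Theta_a$ is its set of tokens.
- $h_a=g_{q_a}(x_a,y_{i_a})$.

Lifting shows that $\ell_a\sqsubseteq g_{q_a}(y_{i_a},y_{j_a})$. By (3),
$$w\in\Theta_a^*\ \text{ and }\ |w|\le T_{x_a}\quad\text{imply}\quad w\sqsubseteq h_a. \tag{4}$$

*Step 4: $t'$ is $T$-safe.* Suppose not. Lemma 4.3(b) gives a run in $t'$ from a source to a target with demand $z_1z_2$. We treat its downward and upward pushes separately by Step 3. If either part is empty, so is the corresponding $z_i$, and that part needs no argument.

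For the downward part, $u_\downarrow=e_1\ell_1\dots e_s\ell_s$. Lemma 4.4 gives
$$z_2=e_1'w_1\dots e_s'w_s,\qquad e'_a\in\{e_a,\varepsilon\},\quad w_a\in\Theta_a^*.$$
Since $|z_2|\le T$, (4) yields $z_2\sqsubseteq e_1h_1\dots e_sh_s$. So $z_2$ is a subword of the word pushed by the lifted downward part.

For the upward part, with its own factorization, we similarly get $z_1=w_se_s'\dots w_1e_1'$. Put $p_a=w_se_s'\dots w_{a+1}e_{a+1}'$, and let $q_0$ now denote the state at $y_0$. We show that $p_a\in U(y_{j_a},q_a)$ for $a=s,\dots,0$.

For $a=s$ the word is empty and the run starts at $y_r$. Assume the claim for some $a\ge1$. Following the lifted pushes up to $x_a$ gives $p_ah_a\in U(x_a,q_a)$. By (4), every subword of $p_aw_a$ of length at most $T_{x_a}$ is a subword of $p_ah_a$. By (2), $p_aw_a\in U(x_a,q_a)$. One more push gives the claim for $a-1$.

Thus some sequence of pushes in $t$ leads from a source to $y_0$ in state $q_0$ and pushes a superword of $z_1$. Append the lifted downward pushes, the switch and the pops. The result is a successful run from a source to a target in $t$, a contradiction. ∎

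**Lemma 4.6 (Soundness).** *If $X$ is $S$-satisfiable w.r.t. $\Gamma$, the tableau has a consistent marking.*

*Proof.* By Lemmas 4.2 and 4.5 there is a $T$-safe model tree. Extend $H(x)$ to $H^+(x)$ as follows. Add $[D_\chi^T,s]\theta'$ whenever, for some obligation $(\theta,\chi,\theta')$, a walk from a node containing $\theta$ to $x$ takes $D^T_\chi$ from an initial state to $s$.

If $s$ is final, $T$-safety gives $\theta'\in H(x)$. Hence $H^+(x)$ is saturated. Also $H^+(x)\xrightarrow{\lambda(y)}H^+(y)$ for each child $y$ of $x$.

Call $Y\in V$ *maximal at $x$* if it is maximal among the states included in $H^+(x)$. Suppose a rule adds $\mathrm{Sat}(Y\cup Y')$ for such a state, with $Y'\subseteq H^+(x)$. Then (1) and maximality give $Y'\subseteq Y$.

Mark all states that are maximal at some node. By (1), one of them includes $X$. Let $Y$ be maximal at $x$, and let $e\in Y$ be a task. We show that $e$ is realized at $Y$ in the marking, by induction on its realization at $x$.

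The first two cases of realization follow from (fin), (test) and the preceding observation. In the third case, the realization passes along a $\rho$-edge to a task $e'$ at a child $y$. By (trans) and (1), some state $Z$ maximal at $y$ includes $\mathrm{down}_\rho(Y)\cup\{e'\}$. Since $\mathrm{up}_\rho(Z)\subseteq H^+(x)$, rule (conv) gives $\mathrm{up}_\rho(Z)\subseteq Y$. Thus $Y\xrightarrow{\rho}Z$, and the induction hypothesis applies to $e'$ and $Z$. ∎

### 4.3 Completeness

The game below adapts the one in [4]. One player selects runs, and a finite-memory strategy bounds their cost.

**Lemma 4.7 (Lengthening).** *If there is a $T$-safe model tree, there is a safe one.*

*Proof.* We use the disjoint copies of the approximants, one for each obligation. A state is *fatal* at a colour if it is final and the colour is a target of its obligation.

*Step 1: recording head states.* A *refined colour* is a colour together with a closed set $a$ of head states. The set $a$ must contain the initial state of each obligation for which the colour is a source, and no fatal state. There are at most $NW$ refined colours.

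Admissibility gets one more requirement, for each child with letter $\rho$ and set $a'$. Transitions between head states must lead from $a$ into $a'$ on $\rho{\downarrow}$, and from $a'$ into $a$ on $\rho^-{\uparrow}$. A *refined tree* is a model tree with such colours.

For a refined colour $\kappa$, let $\mathrm{start}(\kappa)$ be the set of tail states reachable from its set $a$ by a switch. A *tail run from $y$* begins at $y$ in a state of this set and follows tail transitions down the tree. It is *fatal* if it ends in a fatal state.

Refine the given $T$-safe tree by recording exactly the head states reachable from sources. This refined tree $t_0$ has no fatal tail run of cost at most $T$.

In any refined tree, the recorded sets contain all head states reachable from sources. By Lemma 4.3(a), it therefore suffices to find a refined tree in which
$$\text{every fatal tail run from } y \text{ costs more than } 2K+\mathrm{depth}(y). \tag{5}$$

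*Step 2: the game.* Positions are pairs $(\kappa,Z)$ of a refined colour and a set of tail states. Builder first chooses an initial $\kappa$, and $Z=\mathrm{start}(\kappa)$. A round from $(\kappa,Z)$ proceeds as follows.

1. If $Z$ contains a state fatal at $\kappa$, Spoiler wins.
2. Builder chooses a set $\mathcal C$ admissible for $\kappa$.
3. Spoiler chooses $\kappa'\in\mathcal C$, say with letter $\rho$. He *selects* a set $G$ of tail transitions on $\rho{\downarrow}$ that leave states of $Z$.
4. The next position is $(\kappa',Z')$, where $Z'$ consists of $\mathrm{start}(\kappa')$ and the states entered by $G$.

A player who cannot move loses. Builder wins an infinite play if it has infinitely many accepting colours, or if the transitions selected in consecutive rounds contain a path of infinite total cost.

A nondeterministic Büchi automaton with $2n+2$ states recognizes this condition. Two states watch the colours. The others follow a path from a guessed round on, recording the last cost.

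By Piterman [19, Theorem 3.10], a Büchi automaton with $k$ states has an equivalent deterministic parity automaton with at most $2k^kk!$ states. Here this is at most $2(2n+2)^{4n+4}$. The product of the game with this automaton is a finite parity game, so one player has a positional winning strategy in it [8].

*Step 3: Builder wins.* Suppose Spoiler has a positional winning strategy in the product. We claim that every selected path in a play following it costs at most $T$.

There are at most $T$ triples consisting of a position, a parity automaton state and a tail state. On a path of larger cost, two transitions of cost 1 start from the same triple. Builder can repeat her moves between these two moments forever, and Spoiler then repeats his. This gives an infinite play with a selected path of infinite cost, which Builder wins. The claim follows.

Now let Builder follow $t_0$. Each member of a set $Z$ ends a selected path that is a tail run of $t_0$. This run costs at most $T$, so it is not fatal. Builder can always move, and every infinite play has infinitely many accepting colours. She therefore defeats the strategy, a contradiction.

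*Step 4: the tree.* Unfold a winning strategy of Builder, allowing all of Spoiler's choices of $\kappa'$ but fixing his selections as follows.

Let $r(x,s)$ be the maximum of $2K+\mathrm{depth}(y)-d$ over all tail runs of cost $d$ from a node $y$ to state $s$ at $x$. If there are none, put $r(x,s)=-\infty$. This value depends only on the colours from the root to $x$. On moving from $x$ to $x'$, Spoiler selects a transition from $s$ to $s'$ of cost $d$ exactly when
$$r(x,s)-d=r(x',s')\ge0 .$$

By induction on depth, the set $Z$ at $x$ is $\{s\mid r(x,s)\ge0\}$. Indeed, a run attaining a nonnegative maximum either starts at $x$, or ends with a transition satisfying the displayed equation.

Builder wins, so no such set contains a fatal state. This is (5). Along a selected path, $r$ decreases by the cost and stays nonnegative, so no selected path has infinite cost. Every infinite branch must therefore contain infinitely many accepting colours, and we have the required refined tree. ∎

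**Lemma 4.8 (Completeness).** *If the tableau has a consistent marking, then $X$ is $S$-satisfiable w.r.t. $\Gamma$.*

*Proof.* Label each state $Y$ of the marking by $Y\cap\mathit{Cl}$. This is a model graph, so Lemma 4.1 gives a model tree with a map $x\mapsto Y_x$ into the marking.

Let $(\theta,\chi,\theta')$ be an obligation with $\theta\in Y_x$, and let $D_\chi^T$ accept a walk from $x$ to $y$. The static rules and the definition of edges propagate the formulas $[D_\chi^T,s]\theta'$ along an accepting run. Hence $\theta'\in Y_y$. The tree is thus $T$-safe, and Lemmas 4.7 and 4.2 apply. ∎

Lemmas 4.6 and 4.8 prove Theorem 3.1.

## 5 An Optimal Tableau Decision Procedure

**Algorithm 1.**

1. Construct the tableau for $X$ and $\Gamma$.
2. While some state has a task that is not realized in the current graph, delete that state.
3. Return *true* iff a remaining state includes $X$.

**Theorem 5.1.** *Given a specification of a separated system $S$ and finite sets $X,\Gamma$, Algorithm 1 decides whether $X$ is $S$-satisfiable w.r.t. $\Gamma$. It runs in exponential time for unary specifications, and in triply exponential time for arbitrary specifications.*

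*Proof.* No state of a consistent marking is ever deleted. If the algorithm returns *true*, the remaining graph is a consistent marking. Correctness follows from Theorem 3.1.

Fix a state $Y$ and an obligation $(\theta,\chi,\theta')$. If $\chi=\beta$, the set $\{s\mid[D_\chi^T,s]\theta'\in Y\}$ is closed under the $\varepsilon$-moves of $D_\beta^T$. If $\chi=\beta^-$, its complement is. Such a set consists of a closed set of head states and, for each tail state, an initial segment of allowances. Hence
$$|V|\le2^{|\mathit{Cl}|}\,W\,(T+2)^n .$$

Each branching static rule adds a new member of $\mathit{Cl}$, so computing a set $\mathrm{Sat}(Y)$ in a fixed rule order explores at most $2^{|\mathit{Cl}|}$ branches. Property (1) holds for any fixed order. Realization is graph reachability on pairs of a state and a task. The running time is therefore polynomial in the displayed bound, the input size and the sizes of the automata $D_\beta^T$.

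The numbers $N$ and $K$ are at most exponential. For a unary specification, $n$ is polynomial, so $W$, $T$ and the displayed bound are at most exponential.

In general we must count profiles; sharp bounds are in [14], but a simple one suffices. Consider a shortest word with a given profile, using $a\ge1$ tokens. Its factors are also shortest for their profiles. Cut off successive shortest prefixes containing all $a$ tokens. After $K$ such pieces the profile is full, so nothing follows. The word thus has at most $K$ pieces, each a word on $a-1$ tokens followed by at most one token. By induction its length is below $(K+1)^a$.

So the number of profiles, $|D_\beta|$ and $n$ are at most doubly exponential. Then $W$, $T$ and the displayed bound are at most triply exponential. ∎

The first bound is optimal because PDL with one atomic program is ExpTime-hard [9]. The second is attained by a fixed system.

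**Theorem 5.2.** *For $S_2=\{\sigma\to b_i\sigma,\ \sigma\to b_i\sigma c_i\mid i=0,1\}$, satisfiability w.r.t. global assumptions is 3ExpTime-complete.*

*Proof.* The upper bound follows from Example 2.3 and Theorem 5.1.

By [5], each problem in 3ExpTime is decided by a halting alternating machine in space $2^h$, where $h=2^k$ and $k$ is polynomial in the input length. Give each configuration two successors, and let halting configurations repeat. A cell of the $i$-th successor is a function $\mathrm{next}_i$ of the window of three cells around it. The machine accepts iff it has an infinite computation tree without rejecting states.

Represent a configuration by a full binary tree of depth $h$, with one window at each leaf. Its child relations $d_0,d_1$ are $b_0^-,b_1^-$ at even times and $c_0,c_1$ at odd times.

Propositions record the depth of a node in binary. They also record three tags: the time modulo 4, the choice $i$ that produced the configuration, and whether the configuration is existential or universal. The set $\Gamma$ says the following.

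1. A node of depth below $h$ has a $d_0$-successor and a $d_1$-successor. All such successors have the next depth and the same tags.
2. Windows at leaves linked by $(d_1^-)^*;d_0^-;d_1;d_0^*$ overlap correctly. The leaves reached from a root by $d_0^*$ and $d_1^*$ show the end markers.
3. A machine state shown at a leaf is not rejecting and agrees with the third tag.
4. A root is linked to roots of the next time, by $\sigma$ at even times and by $\sigma^-$ at odd times. There is one for some choice $i$ if it is existential, and one for each choice if it is universal.
5. If $\sigma$ links two leaves of consecutive times, the middle cell of the later one is $\mathrm{next}_i$ of the earlier window. Here $i$ is the choice tag of the later leaf.

The set $X$ describes a root of time 0 with the initial configuration, using the program in item 2 to pass from leaf to leaf. Both sets have polynomial size.

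The word $b_{a_h}\dots b_{a_1}\sigma c_{a'_1}\dots c_{a'_h}$ belongs to $L_{S_2}(\sigma)$ iff $a_j=a'_j$ for all $j$. In any $S_2$-model, choose trees using items 1 and 4. Leaves with equal addresses in consecutive trees are then $\sigma$-related, so the trees form an accepting computation.

Conversely, encode an accepting computation by disjoint trees and take the $S_2$-closure. It relates two leaves only if they have the same address in consecutive trees. So all the requirements hold. ∎

## 6 The Decidability Boundary for Two Families of Linear Axioms

Let $B$ and $C$ be disjoint sets of atomic programs, neither containing the atomic program $\sigma$. Let $S$ be given by rules $\sigma\to u\sigma v$ with $u\in B^*$ and $v\in C^*$. Call $b\in B$ *free* if $\sigma\to b^p\sigma$ is a rule for some $p\ge1$. Call $c\in C$ *free* if $\sigma\to\sigma c^p$ is a rule for some $p\ge1$.

**Theorem 6.1.** *Assume that (i) $|u|,|v|\le1$ in every rule, or (ii) $|B|=|C|=1$. Then $S$-satisfiability w.r.t. global assumptions is decidable iff all letters of $B$ occurring in the rules are free, or all letters of $C$ occurring in the rules are free. The decidable systems are separated. Their satisfiability problem is in 3ExpTime under (i), and is ExpTime-complete under (ii).*

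*Proof.* *Decidability.* By passing to converses, assume that all occurring letters of $B$ are free. If none occurs, $S$ is regular. Otherwise case (i) is Example 2.3.

In case (ii), let $P$ be the set of pairs $(i,j)$ with a rule $\sigma\to b^i\sigma c^j$. It contains some $(p,0)$ with $p\ge1$. The exponent pairs of the words in $L_S(\sigma)$ form the additive monoid $\langle P\rangle$ generated by $P$.

If $P$ contains some $(0,q)$ with $q\ge1$, let $P_0=\{(p,0),(0,q)\}$. Otherwise choose a nonzero $(i,j)\in P$ with $j/i$ largest, and let $P_0=\{(pi,0),(pi,pj)\}$. In both cases $P_0\subseteq\langle P\rangle$, and every member of $P$ has a positive multiple in $\langle P_0\rangle$. Hence $\langle P\rangle=F+\langle P_0\rangle$ for a finite set $F$.

In the first case, or if $j=0$, the system is regular. Otherwise
$$L_S(\sigma)=\bigcup_{(r,s)\in F}b^r\,\{(b^{pi})^{l}\,\sigma\,(c^{pj})^{k}\mid k\le l\}\,c^s .$$
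A block with one token accepts the middle language. It has a push cycle of length $pi$ and, after reading $\sigma$, a pop cycle of length $pj$. Each cycle handles one token per round.

Theorem 5.1 now gives the upper bounds. The program $b$ is unconstrained, so ExpTime-hardness is inherited from PDL.

*Undecidability.* Take rules $\sigma\to u_1\sigma v_1$ and $\sigma\to u_2\sigma v_2$ such that $u_1$ and $v_2$ contain non-free letters. Put $u=u_1u_2$ and $v=v_2v_1$.

Under (i) or (ii), each rule that produces a non-free letter also produces a letter on the other side of $\sigma$. So there is a constant $k\ge2$ such that, for all $l,l'$,
$$u^l\sigma v^l\in L_S(\sigma),\qquad\qquad u^l\sigma v^{l'}\in L_S(\sigma)\ \Longrightarrow\ l\le kl'\ \text{ and }\ l'\le kl. \tag{6}$$

We reduce the undecidable problem of tiling $\mathbb N\times\mathbb N$ [3]. A *label* is a tuple $(r,j,t,t')$, where $r,j\in\mathbb Z_4$ and the tiles $t,t'$ match horizontally. It describes columns $j$ and $j+1$ of row $r$. Its *successors* are the labels $(r,j+1,t',t'')$.

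Two labels with rows $r$ and $r+1$ *fit* if their column numbers differ by $-1$, $0$ or $1$ modulo 4, and their tiles match vertically in every common column.

Use mutually exclusive propositions $p_\ell$ for the labels, and propositions $s_r$ for $r\in\mathbb Z_4$. For even $r$ put $d_r=u^-$ and $\tau_r=\sigma$. For odd $r$ put $d_r=v$ and $\tau_r=\sigma^-$. Let $X=\{s_0\}$, and let $\Gamma$ also contain:

- $s_r\to\langle\tau_r\rangle s_{r+1}\wedge\bigvee\{p_\ell\mid\ell\text{ has row } r \text{ and column } 0\}$;
- $p_\ell\to\langle(d_r;p_\ell?)^*;d_r\rangle\bigvee\{p_{\ell'}\mid\ell'\text{ is a successor of }\ell\}$, where $r$ is the row of $\ell$;
- $p_\ell\to[\sigma]\neg p_{\ell'}$, whenever $\ell$ has an even row, $\ell'$ has an odd row, and they do not fit.

Given an $S$-model, the first item yields base points $z_0,z_1,\dots$. The second yields an infinite labelled $d_i$-path from each $z_i$, with $i$ read modulo 4. Its label changes to a successor infinitely often, so it spells a row of tiles. Let $f_i(l)$ be the number of changes in its first $l$ steps.

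By (6), the $l$-th points of neighbouring paths are $\sigma$-related, so their labels fit. The difference $f_i(l)-f_{i+1}(l)$ starts at 0, changes by at most 1 per step, and is never 2 modulo 4. It therefore stays in $\{-1,0,1\}$.

The maximum of $f_i(l)$ and $f_{i+1}(l)$ takes every value $j$. When it equals $j$, both labels describe column $j$. So the rows match vertically, and we have a tiling.

Conversely, given a tiling, take disjoint paths and join their base points by $\sigma$-edges as in the first item. Label the $l$-th point of path $i$ with the tiles of row $i$ in columns $j$ and $j+1$, where $j=\lfloor\log_k(l+1)\rfloor$. Leave the points inside the words $u$ and $v$ unlabelled.

In the $S$-closure, $\sigma$ relates labelled points only on neighbouring paths. By (6), their values of $j$ differ by at most 1, so their labels fit. This gives the required $S$-model. ∎

For example, $\{\sigma\to b\sigma c\}$ has an undecidable logic, while adding $\sigma\to b^p\sigma$ for any $p\ge1$ makes it ExpTime-complete.

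## 7 Conclusions

A cut-free ExpTime tableau procedure for CPDL with inclusion axioms needs neither regularity nor the finite model property. A unary specification suffices. With arbitrary specifications of separated systems, the same calculus takes triply exponential time, and this is optimal. Within the two families of Section 6, it covers every decidable system.

We have not classified all context-free systems, and we do not claim that each condition in Definitions 2.1 and 2.2 is necessary. The constants $K$ and $T$ were chosen to keep the proofs simple, and an implementation would need smaller ones.
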